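# Sharp radii of convergence of Newton's method in penalty methods for regular convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which barrier or penalty function gives the undamped Newton method the largest radius of convergence as the parameter $s$ tends to zero. The functions range over the class of Al-Mutairi, Grossmann and Vu Kim Tuan, for which the known estimate has order $s$. The problems are convex, with strongly convex objective, independent active gradients and strict complementarity. For linear constraints and every penalty function of the class, we bound from both sides the radius from which the iterates converge without leaving a small neighbourhood of the solution. Its order is $s$ for power losses, $s\ln(1/s)$ for the exponential penalty, and $\sqrt s$ for penalties that are logarithmic inside the feasible set and quadratic outside. On one smooth problem the upper bounds hold without the restriction to a neighbourhood, so $\sqrt s$ is the best order that a function of the class can guarantee. For twice continuously differentiable convex constraints the best order is $s^{3/4}$, and the same log-quadratic penalties attain it. For linear constraints and an objective with Lipschitz Hessian, they also admit local path-following with one Newton step per level and any R-order below two.

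**AMS Subject Classifications:** 49M15, 65K05, 90C25, 90C30

**Key words:** penalty methods, barrier methods, Newton's method, radius of convergence, log-quadratic penalty, path-following

## 1 Introduction

The auxiliary problems of barrier and penalty methods (cf. Fiacco/McCormick [5]) become ill-conditioned as the parameter $s$ tends to zero, and the region in which Newton's method solves them may shrink. Al-Mutairi/Grossmann/Vu Kim Tuan [1] studied this effect for a class of methods, each described by a convex generating function $\psi$. For linear constraints they proved that every member has a radius of convergence of order at least $s$. All members approximate the solution with error $O(s)$, so it is natural to ask which $\psi$ has the largest radius, and how large that radius is.

The earlier results known to us do not go beyond the order $s$. Grossmann/Zadlo [7] carried the analysis of [1] over to nonlinear constraints, and Wright [14] treated the logarithmic barrier. Villalobos/Tapia/Zhang [13] showed for nondegenerate problems that the radius for the logarithmic barrier is proportional to $s$. They also showed that it does not shrink for the primal-dual system, in which the multipliers are additional unknowns. Local estimates based on self-concordance [11] or on related stability properties of the Hessian [9], [10] work in a region where the Hessian changes by a bounded factor. Here such a region contains only balls of radius $O(s)$.

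The present paper answers the question under the regularity assumptions stated below. For linear constraints the best order is $s^{1/2}$ (Theorems 1 and 2). For convex constraints of class $C^2$ it is $s^{3/4}$ (Theorems 3 and 4). None of the examples listed in [1] attains these orders. They are attained by the log-quadratic functions that Ben-Tal/Zibulevsky [3] and Auslender/Teboulle/Ben-Tiba [2] use in multiplier methods.

The two exponents arise as follows. For a log-quadratic penalty, a Newton step from depth $\rho$ inside an active constraint overshoots by about $\rho^2/s$. Because $\psi$ is convex, the later iterates do not return deep into the interior. This is the mechanism of the monotone Newton theory (cf. [12, §13.3]), but no sign conditions on the matrices are needed here. With linear constraints, any overshoot below a fixed size is harmless. With curved constraints, the large multiplier estimate enters the Hessian, and only an overshoot of order $\sqrt s$ is safe.

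We consider the problem
$$f(x)\to\min\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1.1}$$
where $f,g_i\in C^2(\mathbb R^n)$ are convex and $f$ is strongly convex. Let $x^*$ be its solution and $I_0:=\{i:g_i(x^*)=0\}$. We call (1.1) *regular* if $I_0\ne\emptyset$, the gradients $\nabla g_i(x^*)$, $i\in I_0$, are linearly independent, and the multipliers $y_i^*$, $i\in I_0$, are positive. Regularity is assumed throughout, and $\|\cdot\|$ is the Euclidean norm.

## 2 Generating functions and the Newton equations

The auxiliary function is
$$F_s(x):=f(x)+\sum_{i=1}^m\varphi(g_i(x),s),\qquad \frac{\partial}{\partial t}\varphi(t,s)=\psi(t/s).\tag{2.1}$$
We require the following of the generating function $\psi$.

1. Its domain is $(-\infty,0)$ (a *barrier*) or $\mathbb R$ (a *penalty*).
2. It is convex, nondecreasing and continuously differentiable. It tends to $0$ at $-\infty$ and to $+\infty$ at the right end of its domain.
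3. There is a constant $c_\psi$ with $\psi'(r)\le c_\psi r^{-2}$ for $r\le-1$.

All functions admitted in [1] have these properties. We note three consequences.

a) $\psi(r)\le c_\psi/|r|$ for $r\le-1$.

b) If $\psi(r)>0$, then $\psi'(r)>0$. Hence $\psi^{-1}$ is continuously differentiable on $(0,\infty)$, and $\psi'(r)\to0$ forces $\psi(r)\to0$.

c) For small $\vartheta>0$, the number $\lambda(\vartheta):=\min\{r:\psi'(r)\ge\vartheta\}$ satisfies $\psi'(\lambda(\vartheta))=\vartheta$ and $|\lambda(\vartheta)|=O(\vartheta^{-1/2})$.

A penalty is called *log-quadratic* if
$$\liminf_{r\to-\infty}r^2\psi'(r)>0\quad\text{and}\quad\sup_{r\ge0}|\psi(r)-\alpha r|<\infty\ \text{ for some }\alpha>0.\tag{2.2}$$
Then $0<\psi'\le\alpha$. Two examples, both in the class of [1], are:

- $\psi(r)=\frac12\big(r+\sqrt{r^2+4}\big)$, cf. [2];
- $\psi(r)=-1/(4r)$ for $r\le-\frac12$ and $\psi(r)=1+r$ otherwise, cf. [3].

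Let $x(s)$ be the minimizer of $F_s$, and let $N_s(x):=x-\nabla^2F_s(x)^{-1}\nabla F_s(x)$. The *radius of convergence* $R(s)$ is the supremum of all $\rho$ such that the iteration $x^{k+1}=N_s(x^k)$ is defined and converges to $x(s)$ whenever $\|x^0-x(s)\|\le\rho$. If we also require $\|x^k-x^*\|\le\delta$ for all $k$, we obtain a radius $R_\delta(s)\le R(s)$.

Put
$$r_i:=g_i(x)/s,\qquad u_i:=\psi(r_i),\qquad v_i:=\psi'(r_i)/s.$$
Fix a closed ball $U$ around $x^*$ on which the inactive constraints are negative and the Jacobian $J=J(x)$ of the active constraints has full row rank. We absorb the inactive constraints into
$$f_s:=f+\sum_{i\notin I_0}\varphi(g_i(\cdot),s).$$
By property 3 and a), the gradient and Hessian of $f_s-f$ are $O(s)$ on $U$. From now on $i$ ranges over $I_0$, and $s$ is sufficiently small. The letters $c,C$ denote positive constants independent of $x$ and $s$. We write $\bar x:=x(s)$, and $\bar r_i,\bar y_i$ for the values of $r_i,u_i$ at $\bar x$.

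The first lemma is essentially contained in [1, Theorem 1], and the second is a standard saddle point estimate.

**Lemma 1** *We have $\bar x=x^*+O(s)$ and $\bar y_i=y_i^*+O(s)$.*

**Proof:** Consider the map $(x,y)\mapsto\big(\nabla f_s(x)+J(x)^Ty,\ (g_i(x)-s\psi^{-1}(y_i))_i\big)$. Near $(x^*,y^*)$ it differs by $O(s)$ in the $C^1$ norm from the Karush-Kuhn-Tucker map, whose Jacobian there is regular. So it has a zero within distance $O(s)$. The $x$-part of this zero is stationary for $F_s$ and therefore equals $\bar x$. ∎

For a barrier, Lemma 1 places $x(s)$ within distance $O(s)$ of the boundary of the domain of $F_s$. Thus $R(s)=O(s)$, and **from now on $\psi$ is a penalty.**

**Lemma 2** *Let $x\in U$, $cI\preceq H\preceq CI$ and $D\succeq0$. If $Hp+J^Tw=\zeta$ and $Jp-Dw=z$, then $\|p\|+\|w\|\le C'(\|\zeta\|+\|z\|)$, with $C'$ independent of $x$ and $D$.*

**Proof:** We have $(JH^{-1}J^T+D)w=JH^{-1}\zeta-z$, and $JH^{-1}J^T$ is uniformly positive definite. This bounds $w$, and then $p=H^{-1}(\zeta-J^Tw)$. ∎

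Now we describe one step $x^+=x+d=N_s(x)$ from a point $x\in U$. A superscript $+$ denotes evaluation at $x^+$. Define
$$L:=f_s+\sum_i\bar y_ig_i,\qquad W:=\nabla^2f_s(x)+\sum_iu_i\nabla^2g_i(x),\qquad V:=\operatorname{diag}(v_i),$$
$$e:=x-\bar x,\qquad t_i:=g_i(x)-g_i(\bar x),\qquad w_i:=u_i+v_i\nabla g_i(x)^Td-\bar y_i.$$
The function $L$ is strongly convex with minimizer $\bar x$, and $W\succeq cI$. The Newton equation reads
$$Wd+J^Tw=-\nabla L(x).\tag{2.3}$$
If all $v_i>0$, put $h_i:=(u_i-\bar y_i)/v_i$ and $z:=t-h$. Then
$$Jd=V^{-1}w-h.\tag{2.4}$$
The convexity of $g_i$ and $\psi$, together with the monotonicity of $\psi$, gives
$$z_i\ge0,\qquad u_i^+\ge\bar y_i+w_i.\tag{2.5}$$
By the mean value theorem,
$$z_i=t_i\big(1-\psi'(\xi_i)/\psi'(r_i)\big)\quad\text{with some $\xi_i$ between $r_i$ and $\bar r_i$.}\tag{2.6}$$

We have $r_i=\bar r_i+t_i/s$ and $\bar r_i\to\psi^{-1}(y_i^*)$, and $\psi'$ is positive at this limit. Hence we can fix first $\varepsilon_0>0$ and then $\varepsilon_1>0$ such that
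$$\begin{aligned}
|t_i|\le\varepsilon_0s&\ \Rightarrow\ z_i\le|t_i|/2,\\
t_i\ge-\varepsilon_0s&\ \Rightarrow\ 1/v_i\le Cs,\quad u_i\ge\tfrac34\bar y_i,\\
t_i\ge\varepsilon_0s&\ \Rightarrow\ u_i\ge\bar y_i+2\varepsilon_1,\\
\|w\|\le\varepsilon_1&\ \Rightarrow\ t_i^+\ge-\varepsilon_0s/2.
\end{aligned}\tag{2.7}$$
The last implication follows from (2.5). It holds however small the positive numbers $v_i$ are. We set
$$E_s:=\{x\in U:\ t_i\ge-\varepsilon_0s\text{ for all }i\}.$$
On $E_s$ we have $0\le z_i\le|t_i|$ and $|h_i|\le2|t_i|$.

## 3 Newton's method for linear constraints

In this section $g_i(x)=a_i^Tx-b_i$. For $K>0$ define
$$\rho(s,K):=s\,\min_{i\in I_0}\frac{\bar r_i-\lambda(Ks)}{\|a_i\|}.$$
By b) and c), this number is positive for small $s$ and is $O(\sqrt s)$.

**Theorem 1** *Let (1.1) be regular with linear constraints, and let $\psi$ be a penalty. For every sufficiently small $\delta>0$ there are $K,\delta',s_0>0$ such that the following holds for $s\le s_0$ and $\|x^0-x^*\|\le\delta'$.*

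*(i) If $v_i\ge K$ at $x^0$ for all $i\in I_0$, then the Newton iterates stay within distance $\delta$ of $x^*$ and converge to $x(s)$.*

*(ii) If $v_i\le1$ at $x^0$ for some $i\in I_0$, then $\|x^1-x^*\|>\delta$.*

*Consequently,*
$$\rho(s,K)\le R_\delta(s)\le\rho(s,1).\tag{3.1}$$

**Proof:** Here $t=Je$ and $W=\nabla^2f_s(x)$. With $\zeta:=We-\nabla f_s(x)+\nabla f_s(\bar x)$, equations (2.3) and (2.4) become
$$We^++J^Tw=\zeta,\qquad t^+=Je^+=z+V^{-1}w.$$
Lemma 2 provides a constant $C_1$ with
$$\|e^+\|+\|w\|\le C_1(\|\zeta\|+\|z\|_\infty).\tag{3.2}$$
By the continuity of $\nabla^2f$, for small $\delta$ and $s$ the bound $\|x-x^*\|\le\delta$ implies $x\in U$ and $\|\zeta\|\le\|e\|/(4C_1)$. Put
$$\Phi(x):=\max\Big\{\|t\|_\infty,\ \frac{\|e\|}{4C_1}\Big\},\qquad\Phi_0:=\min\Big\{\frac{\delta}{8C_1},\ \frac{\varepsilon_1}{2C_1}\Big\}.$$
If $\Phi\le\Phi_0$, then $\|e\|\le\delta/2$, and so $\|x-x^*\|\le\delta$.

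First, let $x\in E_s$ and $\Phi\le\Phi_0$. Then (3.2) gives
$$\|e^+\|+\|w\|\le2C_1\Phi\le\varepsilon_1.$$
Hence $\|e^+\|/(4C_1)\le\Phi/2$ and $t_i^+\ge-\varepsilon_0s/2$. For an index with $|t_i|\le\varepsilon_0s$, (2.7) yields
$$|t_i^+|\le\tfrac12\Phi+Cs\Phi\le\tfrac34\Phi.$$
For an index with $t_i>\varepsilon_0s$, it yields
$$-\tfrac12\Phi\le t_i^+=t_i-\frac{u_i-\bar y_i-w_i}{v_i}\le\Phi-\frac{\varepsilon_1}{\bar v(s)},$$
where $\bar v(s)$ is the maximum of the $v_i$ on $U$. Therefore $x^+\in E_s$ and
$$\Phi^+\le\max\{\tfrac34\Phi,\ \Phi-\varepsilon_1/\bar v(s)\}.$$
So the iterates stay in $E_s\cap\{\Phi\le\Phi_0\}$ and converge to $\bar x$.

Next, let $x^0$ be as in (i). Then
$$0\le z_i\le t_i+\bar y_i/v_i\le C(\delta'+s+1/K).$$
By (3.2), $\|e^+\|+\|w\|$ obeys a bound of the same form. For small $\delta'$, $s$ and $1/K$ we obtain $\|w\|\le\varepsilon_1$ and $\Phi(x^1)\le\Phi_0$. By (2.7), $x^1\in E_s$, and (i) follows.

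For (ii), take $\delta'\le\delta$ and suppose that $\|x^1-x^*\|\le\delta$. Then $\|d\|\le2\delta$, and (2.3) gives $\|w\|\le C(\delta+s)$. Since $\psi'(r_i)\le s$, property b) gives $u_i=o(1)$ as $s\to0$. Thus
$$\bar y_i=u_i+v_ia_i^Td-w_i\le C\delta+o(1),$$
which contradicts $y_i^*>0$ if $\delta$ is small.

Finally, $\|x^0-\bar x\|\le\rho(s,K)$ implies $r_i\ge\lambda(Ks)$, that is, $v_i\ge K$, for all $i$. If $i$ attains the minimum in $\rho(s,1)$, then $v_i=1$ at the point $\bar x-\rho(s,1)a_i/\|a_i\|$. All these points are within $O(\sqrt s)$ of $x^*$, so (i) and (ii) give (3.1). ∎

**Corollary 1** *Under the assumptions of Theorem 1, for small fixed $\delta$ and $s\to0$, the radius behaves as follows.*

| Generating function | $R_\delta(s)$ |
|---|---|
| $\max\{0,r\}^{p-1}$, $p>2$ | $(1+o(1))\,s\,\min_i\,(y_i^*)^{1/(p-1)}/\Vert a_i\Vert$ |
| $\exp(r)$ | $s\,(\ln(1/s)+O(1))/\max_i\Vert a_i\Vert$ |
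| $\psi'(r)\asymp(-r)^{-p-1}$ at $-\infty$, $p\ge1$ | $\asymp s^{p/(p+1)}$ |

*Always $R_\delta(s)=O(\sqrt s)$. The order $\sqrt s$ is attained if and only if $\liminf_{r\to-\infty}r^2\psi'(r)>0$.*

**Proof:** In the three cases we have $\lambda(\vartheta)\to0$, $\lambda(\vartheta)=\ln\vartheta$ and $-\lambda(\vartheta)\asymp\vartheta^{-1/(p+1)}$, respectively. Moreover, $-\lambda(\vartheta)\ge c\vartheta^{-1/2}$ is equivalent to $\psi'(-c\vartheta^{-1/2})\ge\vartheta$. Now apply (3.1). ∎

Iterates that leave the neighbourhood may still converge on a particular problem. The next theorem shows that this cannot be relied on for any $\psi$.

**Theorem 2** *There is a regular problem in $\mathbb R^2$, with a $C^\infty$ objective and one linear constraint, on which $R(s)\le\rho(s,1)$ for every penalty $\psi$ and all sufficiently small $s$.*

**Proof:** Let $\chi\in C^\infty(\mathbb R)$ be convex and even, with $\chi=0$ on $[0,\frac1{24}]$ and $\chi'=1$ on $[\frac1{12},\infty)$. Consider
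$$\tfrac12\|x\|^2-x_1+\chi(\xi)\to\min\quad\text{subject to}\quad x_1\le0,\qquad\text{where }\xi:=x_2-x_1/4.$$
Then $x^*=0$, $y^*=1$ and $x(s)=(s\bar r,0)$. If $|\xi|\le\frac1{24}$ or $|\xi|\ge\frac1{12}$, then $\chi''(\xi)=0$ and $\sigma:=\chi'(\xi)\in\{0,\pm1\}$. The Newton step is then
$$x_1^+=\frac{1+\sigma/4-u+vx_1}{1+v},\qquad x_2^+=-\sigma.$$
Clearly $x_1^+\le\max\{x_1,\frac54\}$. Also, $x_1^+$ is a Newton iterate for the convex increasing function $x_1\mapsto x_1-1-\sigma/4+\psi(x_1/s)$. It therefore does not lie to the left of the root, and the root exceeds $-1$ for small $s$.

Start at $x^0=(s\lambda(s),0)$, which has distance $\rho(s,1)$ from $x(s)$. There $v=1$, $u=o(1)$ and $\sigma=0$. Hence $x^1=(\frac12+o(1),0)$, where $\xi<-\frac1{12}$. By induction, every later iterate has $x_1\in[-1,\frac54]$ and $x_2=\pm1$, so that $|\xi|>\frac1{12}$ and $\sigma=x_2$. The second coordinate changes sign at every step, and the iteration does not converge. ∎

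## 4 Newton's method for convex constraints

With nonlinear constraints the matrix $W$ is no longer bounded, and (3.2) is not available. We use instead a merit function related to the exact penalty function of Han [8].

**Theorem 3** *Let (1.1) be regular and let $\psi$ be log-quadratic. Then there is $c_0>0$ such that, for all sufficiently small $s$, Newton's method converges to $x(s)$ from every point with $\|x^0-x(s)\|\le c_0s^{3/4}$. All iterates stay within $O(s^{1/4})$ of $x^*$.*

**Proof:** Put $\Omega:=1+\|t\|/s$ and $\|d\|_W^2:=d^TWd$. By (2.2), on $U$ we have
$$\|W\|\le C\Omega,\qquad1/v_i\le C(s+t_i^2/s).$$
By (2.6), (2.7) and $\psi'\le\alpha$, there is $\theta<1$ with $z_i\le\theta|t_i|$ on $E_s$.

Equations (2.3) and (2.4) give
$$\|d\|_W^2+w^TV^{-1}w=w^Th-\nabla L(x)^Td.\tag{4.1}$$
Equation (2.3) also gives $\|w\|\le C(\sqrt\Omega\,\|d\|_W+\|e\|)$. Inserting this into (4.1), we obtain
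$$\|d\|_W\le C\big(\|e\|+\sqrt\Omega\,\|h\|\big),\qquad\|w\|\le C\big(\sqrt\Omega\,\|e\|+\Omega\|h\|\big).\tag{4.2}$$
If $x^+\in U$, then (2.4) and Taylor's formula yield
$$\|t^+\|_1\le\|z\|_1+\|V^{-1}w\|_1+C_2\|d\|_W^2,\tag{4.3}$$
where $C_2>0$ depends only on the problem.

*Step 1: an inner region of convergence.* Let $\nu:=\max\{\|e\|,\|t\|/\sqrt s\}$, and suppose that $\nu\le\varepsilon_2\sqrt s$. Then $u_i-\bar y_i=O(\varepsilon_2)$, so $W=\nabla^2L(x)+O(\varepsilon_2)$. Let $\sigma>0$ be given. For small $\varepsilon_2$ and $s$, the continuity of the Hessians and (2.6) give
$$\|We-\nabla L(x)\|\le\sigma\|e\|,\qquad\|z\|\le\sigma\|t\|.$$
Since $Je=t+O(\|e\|^2)$, equations (2.3) and (2.4) read
$$We^++J^Tw=We-\nabla L(x),\qquad Je^+-V^{-1}w=z+O(\|e\|^2).$$
For small $\sigma$ and $s$, Lemma 2 gives $\|e^+\|+\|w\|\le\nu/2$. In particular $\|d\|\le2\nu$, and (4.3) gives
$$\|t^+\|\le C(\sigma+\sqrt s+\varepsilon_2)\sqrt s\,\nu.$$
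We fix $\sigma$ and $\varepsilon_2$ so small that $\nu^+\le\nu/2$. Then Newton's method converges from $S:=\{x:\nu\le\varepsilon_2\sqrt s\}$.

*Step 2: an outer region that leads into $S$.* Let $\gamma:=1/(8C_2)$ and
$$\Phi(x):=L(x)-L(\bar x)+\gamma\|t\|_1,\qquad T:=\{x\in E_s:\Phi(x)\le\eta\sqrt s\}.$$
The number $\eta\in(0,1]$ will be fixed below. The constants in this step do not depend on it, although the admissible range of $s$ does. On $T$,
$$\|e\|\le C\sqrt\eta\,s^{1/4},\qquad\|h\|\le2\|t\|\le C\eta\sqrt s,\qquad\Omega\le C\eta s^{-1/2}.$$
By (4.2), $\|d\|_W\le Cs^{1/4}$ and $\|w\|\le C\eta$. So $x^+\in E_s$ for small $\eta$.

By (2.7), $W\succeq\frac34\nabla^2L(x)$, and $\nabla^2L$ varies by $o(1)$ on the segment $[x,x^+]$. Together with (4.1) this gives
$$L(x^+)-L(x)\le\nabla L(x)^Td+\tfrac34\|d\|_W^2\le-\tfrac14\|d\|_W^2+C\eta\|t\|_1.$$
By (4.3),
$$\|t^+\|_1\le\theta\|t\|_1+C\eta s+C_2\|d\|_W^2.$$
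For small $\eta$ it follows that
$$\Phi^+-\Phi\le-c\big(\|d\|_W^2+\|t\|\big)+C\eta s.$$
Hence either $\Phi^+\le\Phi-\eta s$, in which case $x^+\in T$, or $\|d\|_W^2+\|t\|\le C\eta s$.

In the second case $\Omega\le C$, and so $\|Wd\|\le C\sqrt{\eta s}$. Write $\nabla L(x)=\bar He$, where $\bar H$ is the mean of $\nabla^2L$ over $[\bar x,x]$. Then
$$\bar He+J^Tw=-Wd,\qquad Je=t+O(\|e\|^2).$$
Lemma 2 with $D=0$ gives $\|e\|\le C(\sqrt{\eta s}+\|e\|^2)$. Since $\|e\|=o(1)$, we obtain $\nu\le C\sqrt{\eta s}$. We fix $\eta$ so small that this implies $x\in S$. As $\Phi\ge0$, the first case cannot persist. Every iteration that starts in $T$ therefore reaches $S$.

*Step 3: the first step.* Let $\|e\|\le c_0s^{3/4}$ with $c_0\le1$. For small $s$,
$$\Omega\le Cs^{-1/4},\qquad1/v_i\le Cc_0^2\sqrt s.$$
We have $0\le h_i\le t_i$ if $t_i\ge0$, and $0\le-h_i\le\bar y_i/v_i$ otherwise. Thus $\|h\|+\|z\|\le Cc_0^2\sqrt s$. By (4.2), $\|d\|_W\le Cs^{3/8}$ and $\|w\|\le Cs^{1/4}$. So $x^+\in E_s$, and (4.3) gives
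$$\Phi^+\le Cc_0^2\sqrt s+O(s^{3/4}).$$
For small $c_0$ this shows that $x^+\in T$. ∎

To prove that the order $s^{3/4}$ cannot be improved, we make Newton's method cycle by changing the Hessian of a constraint near isolated points. The first lemma uses a standard logarithmic cutoff.

**Lemma 3** *Let $g\in C^2(\mathbb R^2)$ be convex with $\nabla^2g=\kappa I$ near a point $p$, and let $0\prec M\preceq2\kappa I$. Then $g$ can be changed inside an arbitrarily small ball around $p$ so that:*

- *it remains convex and $C^2$, with the same value and gradient at $p$;*
- *its Hessian equals $M$ near $p$;*
- *its Hessian changes by at most $2\kappa$ everywhere.*

**Proof:** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Add to $g$ the function
$$\tfrac12\chi\cdot(x-p)^T(M-\kappa I)(x-p),\qquad\chi:=\chi_0\big(\mu\ln(\|x-p\|/\varrho)\big),$$
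with small $\varrho,\mu>0$. In the ball of radius $\varrho$ the new Hessian is $(1-\chi)\kappa I+\chi M+O(\mu)$. For small $\mu$ this is positive definite and differs from $\kappa I$ by at most $2\kappa$. ∎

**Lemma 4** *Let $\psi$ be a penalty, $0<\kappa\le1$, and*
$$f(x)=\tfrac12\|x\|^2-x_1,\qquad g(x)=x_1+\tfrac\kappa2\|x\|^2\quad\text{on }\mathbb R^2.$$
*There is $\Gamma>0$ such that for all small $s$ there are distinct nonzero points $p^0,p,q$, tending to $0$ with $s$, and matrices $0\prec M_p,M_q\preceq2\kappa I$ with the following properties. We have $\|p^0\|\le\Gamma s^{3/4}$ and $N_s(p^0)=p$. If the Hessians of $g$ at $p$ and $q$ are replaced by $M_p$ and $M_q$, then $N_s(p)=q$ and $N_s(q)=p$.*

**Proof:** By convexity there is $c_1>0$ with $\psi(r)\ge c_1r$ for large $r$. Put
$$Y:=6/\kappa,\qquad\Lambda:=12/(\kappa\sqrt{c_1}).$$
The mean value theorem for $1/\psi$ provides $r\in[\Lambda s^{-1/2},2\Lambda s^{-1/2}]$ with $\psi'(r)/\psi(r)^2\le s/(c_1\Lambda^2)$. For $u:=\psi(r)$ and $v:=\psi'(r)/s$ we thus have
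$$u\to\infty,\qquad u^2/v\ge144/\kappa^2,\qquad u/v\le s\big(r+\psi(0)/\psi'(r)\big)=O(\sqrt s).$$

The level set $\{g=sr\}$ is a circle with centre $(-1/\kappa,0)$. Let $p=(a,0)$ be its rightmost point, so that $a\le sr$ and $a/(sr)\to1$. Choose $q$ on this circle with
$$\|q-p\|^2=\Delta^2:=\frac{2(u-Y)}{\kappa v}=O(\sqrt s).$$
Let $x$ be either of these two points, and let $d$ be the vector from $x$ to the other one. Since $g$ is quadratic, $\nabla g(x)^Td=-\kappa\Delta^2/2$, and so $u+v\nabla g(x)^Td=Y$. With a Hessian $M$ for $g$ at $x$, the vector $d$ is the Newton step if and only if
$$uMd=b,\qquad b:=-d-\nabla f(x)-Y\nabla g(x)=-d-(1+\kappa)x-(Y-1)\nabla g(x).$$

From $a-q_1=\Delta^2/(2a+2/\kappa)$ we get
$$p^T(q-p)=-a(a-q_1)\le0,\qquad q^T(p-q)=a(a-q_1)-\Delta^2\le0.$$
So $x^Td\le0$ in both cases, and
$$d^Tb\ge\big((Y-1)\kappa/2-1\big)\Delta^2\ge\Delta^2.$$
For small $s$ we also have $\|b\|\le2Y$ and $u\Delta^2\ge u^2/(\kappa v)\ge144/\kappa^3$. The matrix
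$$M_x:=\frac{bb^T}{u\,d^Tb}+\kappa\Big(I-\frac{dd^T}{\Delta^2}\Big)$$
is positive definite and satisfies $uM_xd=b$. Its norm is at most $4Y^2/(u\Delta^2)+\kappa\le2\kappa$.

It remains to find $p^0$. The map $N_s$ preserves the first axis and acts on it continuously by
$$\xi^+=\xi+\frac{1-\xi-u(1+\kappa\xi)}{1+\kappa u+v(1+\kappa\xi)^2},$$
where now $u,v$ are evaluated at $(\xi,0)$. Let $\Gamma^2:=3c_\psi\Lambda$. At $\xi=-\Gamma s^{3/4}$ we have $u=o(1)$ and $v\le(1+o(1))c_\psi\Gamma^{-2}s^{-1/2}$. Hence
$$\xi^+\ge(3-o(1))\Lambda\sqrt s>a.$$
At the fixed point $x(s)=O(s)$ we have $\xi^+<a$. So some point $p^0$ between these two is mapped to $p$. It is not the origin, because at the origin $\xi^+=O(s)$ if $\psi'(0)>0$, and $\xi^+=1$ otherwise. ∎

**Theorem 4** *Let $\psi$ be a penalty, and let $\omega(s)\to\infty$ as $s\to0$. Then there is a regular problem in $\mathbb R^2$, with a quadratic objective and one convex $C^2$ constraint, for which*
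$$\liminf_{s\to0}\frac{R(s)}{\omega(s)\,s^{3/4}}=0.$$

**Proof:** Take $f$ from Lemma 4, and let $\kappa_j:=2^{-j}$. We construct convex $C^2$ functions $g^{(j)}$ that equal $x_1+\frac12\kappa_j\|x\|^2$ on an open ball $B_j$ around the origin. We begin with this quadratic for $j=0$ and with the unit ball $B_0$.

Given $g^{(j)}$, let $\Gamma_j$ be the constant of Lemma 4 for $\kappa=\kappa_j$. Choose $s_j\le1/(j+1)$ so small that $\omega(s_j)\ge(j+1)\Gamma_j$ and the points $p^0,p,q$ for $s=s_j$ lie in $B_j$. Apply Lemma 3 at $p$, $q$ and $0$, with the matrices $M_p$, $M_q$ and $\kappa_{j+1}I$. Use disjoint balls that lie in $B_j$ and avoid $p^0$. This defines $g^{(j+1)}$ and a ball $B_{j+1}$ that contains none of the three points.

All changes are supported in $B_0$, and the changes of the Hessian are at most $2\kappa_j$ at stage $j$. So $g^{(j)}$ converges in $C^2$ to a convex function $g$ with $g(0)=0$ and $\nabla g(0)=(1,0)^T$. The limit problem is regular, with $x^*=0$ and $y^*=1$.

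For $s=s_j$, Newton's method on this problem runs through $p^0,p,q,p,q,\dots$ and does not converge. With Lemma 1 we obtain $R(s_j)\le\Gamma_js_j^{3/4}+O(s_j)$, which proves the claim. ∎

**Remark 1** The constraint in Theorem 4 is only $C^2$ at the solution. For smoother convex constraints, Theorems 2 and 3 place the best exponent between $1/2$ and $3/4$. We have not determined it.

## 5 Path-following with superlinear parameter reduction

The method of [1] takes one Newton step per level and reduces $s$ by a fixed factor. Superlinear rates for penalty methods are known when the step is corrected by extrapolation (cf. [4], [6]). For linear constraints, the radius $\sqrt s$ makes such a correction unnecessary.

**Path-following algorithm**

*Step 1:* Choose $\tau\in(1,2)$, $s_0\in(0,1)$, $\varepsilon>0$ and a point $x^0$ with $\|x^0-x^*\|\le s_0^{1/\tau}$. Put $k:=0$.

*Step 2:* Compute $x^{k+1}:=N_{s_k}(x^k)$.

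*Step 3:* Stop if $\epsilon_k:=s_k^{2/\tau-1}\le\varepsilon$. Otherwise put $s_{k+1}:=s_k^\tau$, increase $k$ by one, and return to Step 2.

**Theorem 5** *Let (1.1) be regular with linear constraints, let $\nabla^2f$ be Lipschitz continuous near $x^*$, and let $\psi$ be log-quadratic. If $s_0$ is sufficiently small, then $\|x^{k+1}-x^*\|\le C\epsilon_k$ for all $k$. The algorithm thus converges with R-order at least $\tau$ and stops after $O(\ln\ln(1/\varepsilon))$ Newton steps.*

**Proof:** Let $\beta(x):=\max_{i\in I_0}\max\{0,-g_i(x)\}$. We have
$$\frac{z_i}{s}=\frac{r_i\psi'(r_i)-\psi(r_i)+\bar y_i}{\psi'(r_i)}-\bar r_i.$$
By (2.2), this is at most $C$ if $r_i\ge0$, and at most $C(1+r_i^2)$ if $r_i<0$. Near $x^*$ we also have $\|\zeta\|\le C(\|e\|^2+s\|e\|)$. So (3.2) and Lemma 1 give
$$\|x^+-x^*\|+\|w\|\le C_3\big(\|x-x^*\|^2+s+\beta(x)^2/s\big).\tag{5.1}$$
If the right-hand side is at most $\varepsilon_1$, then (2.7) yields $\beta(x^+)\le C_4s$. We may assume that $C_4\ge\max_i\|a_i\|$.

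We show by induction that
$$\|x^k-x^*\|^2\le\epsilon_k,\qquad\beta(x^k)\le C_4s_k^{1/\tau}.$$
For $k=0$ this follows from Step 1. If it holds for $k$, then $s_k\le\epsilon_k$ shows that the right-hand side of (5.1) is at most $C_5\epsilon_k$, where $C_5:=C_3(2+C_4^2)$. For small $s_0$ we have
$$C_5\epsilon_k\le\varepsilon_1,\qquad C_5^2\epsilon_k^2\le\epsilon_k^\tau=\epsilon_{k+1}.$$
Hence $\|x^{k+1}-x^*\|^2\le\epsilon_{k+1}$ and $\beta(x^{k+1})\le C_4s_k=C_4s_{k+1}^{1/\tau}$. This completes the induction. The bound on the number of steps follows from $\epsilon_k=\epsilon_0^{\tau^k}$. ∎

**Remark 2** Theorem 1 asserts convergence but no rate, and its first step may increase the error. Under the assumptions of Theorem 5 the return is fast. For fixed $s$ and $\|x^0-x(s)\|\le c\sqrt s$ with small $c$, estimate (5.1) gives $\|x^{k+1}-x^*\|\le C(\|x^k-x^*\|^2+s)$ for $k\ge1$. The error is therefore $O(s)$ after $O(\ln\ln(1/s))$ steps.
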